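# Exact Reachability Set Envelope of Curvature Bounded Paths in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the region swept by all paths in $\mathbb R^n$, $n\ge2$, with a given curvature bound, length, and initial and terminal locations and directions. In the plane, the boundary of this region is known to be reached by four classes of curves made of at most five arcs and segments. First, we prove that these four classes, with their subsegments, sweep the entire region, and that nine classes, five of them containing helicoidal arcs, do so in every dimension $n\ge3$. Second, we prove that no class can be omitted in any dimension: for suitable data, each one is the only class that reaches some boundary point. For two of the classes, such data exist if and only if the length exceeds $\pi$ turning radii.

*Key words:* Reachability Set; Envelope; Curvature Bounded Path; Pontryagin Maximum Principle; Inter-Sample Collision Avoidance.

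## 1 Introduction

Direct methods for optimal control impose path constraints at finitely many nodes. A computed trajectory can therefore enter a forbidden region between two nodes although both nodes are feasible [7]. To exclude this, one needs to know where the trajectory can be, given the data at the two nodes.

Bae, Bai, Lee and Lee [1] treated this question for constraints on two state variables. They considered the *reachability set envelope*, the union of all planar curves with prescribed curvature bound, length and end conditions, and based a mesh refinement method on it. Let C denote a circular arc of maximal curvature and S a straight segment. Their main theorem states that each boundary point of the envelope lies on a curve of class CSCSC, CSCCC, CCCSC or CCCCC, or on a subsegment of one of these.

That theorem leaves three questions open. It locates the boundary, but does not say which of the enclosed regions belong to the envelope and which are holes. It is restricted to the plane, and higher dimensions are named in [1] as future work. Finally, it does not say whether all four classes are needed.

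Related problems have a long history. Shortest planar paths are of class CSC or CCC [6]. In space, Sussmann [13] found a third class H of *helicoidal arcs*, and Mittenhuber [9] reduced higher dimensions to dimension three. Reachability sets from one initial state were studied in [5], [10], [11] and [12] for the plane, and in [2] for $\mathbb R^3$. Those works concern the endpoint of a path, whereas the envelope concerns its intermediate points with both ends fixed. Shortest planar paths through intermediate points were treated in [3] and [8]. In particular, Chen and Shima [3] obtained eighteen candidate types for one intermediate point, which are the four classes above with their turning directions specified. There the length is minimized rather than prescribed.

This paper answers all three questions. We prove that, in every dimension, *every point* of the envelope lies on a feasible curve from a list of nine classes or their subsegments (Theorem 9). In the plane the list reduces to the four classes of [1]. We then show that each class is indispensable in every dimension in which it exists, already for boundary points (Theorem 15). For the boundary, CSCCC and CCCSC can be dropped for all end conditions exactly when the length is at most $\pi$ turning radii (Theorems 11 and 15).

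We take two devices from [1]: splitting a curve into a forward and a backward half, and elongating the last piece of one half. The analysis of a single half follows [2], [10] and [13]. To reach interior points, we apply the Pontryagin Maximum Principle (PMP) to a feasible curve that visits the given point *as early as possible*. Necessity of the classes is proved by a comparison inequality that applies to all feasible curves.

Section 2 formulates the problem. Section 3 constructs the envelope, and Section 4 proves that the classes are necessary. Section 5 gives the consequence for mesh refinement, and Section 6 concludes.

## 2 Formulation of the Inter-Sample Problem

Suppose a path constraint depends on $n\ge2$ state variables. As in [1], we assume that between two nodes these variables trace a regular curve with known length, curvature bound, and end locations and directions. After scaling, the curvature bound is $1$.

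A $C^1$ curve $x$ in $\mathbb R^n$ is *admissible* if $y=x'$ is a unit vector and is $1$-Lipschitz. Its *state* is $\chi=(x,y)$.

**Definition 1.** Given states $\chi_0=(x_0,y_0)$ and $\chi_f=(x_f,y_f)$ and a length $\ell>0$, let $\Gamma$ be the set of admissible curves on $[0,\ell]$ from $\chi_0$ to $\chi_f$. The envelope is
$$\mathcal B=\bigcup_{x\in\Gamma}x([0,\ell]).$$

For $n=2$ this is the set $\mathcal B'$ of [1], up to scale. Both $\Gamma$, in the $C^1$ topology, and $\mathcal B$ are compact by the Arzelà–Ascoli theorem.

A piece C is an arc of a unit circle and may wind more than once. A piece H lies in a three-dimensional affine subspace, has curvature $1$, and has nowhere vanishing torsion satisfying Sussmann's equation
$$\tau''=\frac{3\tau'^2}{2\tau}-2\tau^3+2\tau-\zeta\,\tau|\tau|^{1/2}\tag{1}$$
for some $\zeta\in\mathbb R$. A word in C, S and H denotes a $C^1$ concatenation of such pieces. Its *subsegments* are obtained by deleting letters.

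**Definition 2.** The *fundamental classes* are
$$\mathrm{CSCSC},\quad \mathrm{CSCCC},\quad \mathrm{CCCSC},\quad \mathrm{CCCCC},$$
and, when $n\ge3$, also
$$\mathrm{CSCH},\quad \mathrm{HCSC},\quad \mathrm{CCCH},\quad \mathrm{HCCC},\quad \mathrm{HH}.$$
A *fundamental curve* is a curve of $\Gamma$ that belongs to one of these classes or their subsegments and lies in an affine subspace of dimension at most four.

Each class depends on finitely many parameters, and the list is invariant under reversal of curves.

## 3 Reachability Set Envelope in Arbitrary Dimension

In this section, we derive necessary conditions for the two halves of a curve, bound the number of pieces in each half, and then join the halves.

### 3.1 Augmentation of the Two Halves

We use the following standard local form of the PMP (see [4, Section 5.1], and [2, Theorem 2] for the setting of manifolds).

> Let $\xi^*$ be a trajectory on $[0,1]$ of a smooth control system with compact control set, and let $\mathcal G$ be the set reachable from $\xi^*(0)$ at time $1$. Let $F$ be a submersion from a neighborhood $U$ of $\xi^*(1)$ into a Euclidean space. If $F(\xi^*(1))$ is not interior to $F(U\cap\mathcal G)$, then there is a nonzero costate that satisfies the adjoint equation and the maximum condition, and that annihilates $\ker dF$ at time $1$.

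**Definition 3.** A *multiplier* of an admissible curve consists of constants $\lambda\in\mathbb R^n$, $h\in\mathbb R$ and a Lipschitz function $\mu\perp y$ such that, with $w=|\mu|$,
$$\mu=wy',\qquad \mu'=-\lambda+(h-2w)y,\qquad \lambda\cdot y+w=h\tag{2}$$
almost everywhere. It is *trivial* if $\lambda=0$ and $\mu\equiv0$, in which case $h=0$. An *extremal* is a curve with a nontrivial multiplier.

For $x\in\Gamma$ and $0<T<\ell$, put $T_1=T$ and $T_2=\ell-T$. The *halves* of $x$ are $x_1(s)=x(s)$ on $[0,T_1]$ and $x_2(s)=x(\ell-s)$ on $[0,T_2]$.

**Lemma 4.** *Let $x\in\Gamma$, $0<T<\ell$ and $p=x(T)$.*

*(i) If no curve of $\Gamma$ visits $p$ before time $T$, then the halves have multipliers, not both trivial, with $\mu_1(T_1)=\mu_2(T_2)$.*

*(ii) If $p$ is a boundary point of $\mathcal B$, then such multipliers exist with, in addition, $h_1=h_2$.*

*Now fix an initial state, let $\mathcal A$ be the set of pairs (final state, length) of admissible curves issuing from it, and consider one such curve of length $L>0$.*

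*(iii) If its pair is not interior to $\mathcal A$, then it is an extremal.*

*(iv) If it is a shortest curve to its final location, with free final direction, then it has a nontrivial multiplier with $\mu(L)=0$.*

**Proof.** On $[0,1]$ consider, for $i=1,2$, the system
$$\dot x_i=V_iy_i,\qquad \dot y_i=V_i\big(u_i-(u_i\cdot y_i)y_i\big),\qquad \dot t_i=V_i,$$
with $|y_i|=1$ and controls $|u_i|\le1$, $V_i\in[T_i/2,2T_i]$. The initial values are $(x_0,y_0,0)$ and $(x_f,-y_f,0)$. Reparametrized by $t_i$, its trajectories are admissible curves. The halves of $x$ correspond to $V_i\equiv T_i$ and $u_i=y_i'$.

Let $\psi$ be a chart of the unit sphere at $y(T)$. For (i), take
$$F=\big(x_1,\ x_2,\ \psi(y_1)-\psi(-y_2),\ t_1,\ t_2\big).$$
The values $(p,p,0,T_1-\delta,T_2+\delta)$ with $\delta>0$ are not attained, so the PMP applies. For (ii), replace the last two components by $t_1+t_2$. The values $(q,q,0,\ell)$ with $q\notin\mathcal B$ are not attained, so the PMP applies again.

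Let $\lambda_i$, $\mu_i\perp y_i$ and $-h_i$ be the costates of $x_i$, $y_i$ and $t_i$. The Hamiltonian is
$$\sum_i V_i(\lambda_i\cdot y_i+\mu_i\cdot u_i-h_i).$$
Maximality in $u_i$ gives $\mu_i=w_iy_i'$. Since $T_i$ is interior to the range of $V_i$, maximality in $V_i$ gives $\lambda_i\cdot y_i+w_i=h_i$. The adjoint equations, written in arc length, say that $\lambda_i$ and $h_i$ are constant and that $\mu_i'+\lambda_i$ is parallel to $y_i$. Differentiating $\mu_i\cdot y_i=0$ gives $\mu_i'\cdot y_i=-w_i$, and (2) follows.

The kernel of $dF$ contains the variations $(\delta y_1,\delta y_2)=(\eta,-\eta)$ with $\eta\perp y(T)$. Hence $\mu_1(T_1)=\mu_2(T_2)$. In (ii) it also contains $(\delta t_1,\delta t_2)=(1,-1)$, so $h_1=h_2$.

For (iii) and (iv), use one copy of the system, with $F$ a chart and $F=(x,t)$, respectively. ∎

### 3.2 Structure of the Extremals

The next lemma is essentially known [2], [9], [13]. We include a proof for all $n$ and both signs of $h$.

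**Lemma 5.** *An extremal with a given nontrivial multiplier is of one of the following types.*

*(a) The function $w$ has no zero, and the curve is a single H or C.*

*(b) The function $w$ has a zero and $|h|=|\lambda|>0$. Between the first and last zeros, the curve consists of full circles and segments of direction $\lambda/h$. The parts before the first zero and after the last zero, if present, are single arcs C.*

*(c) The function $w$ has a zero and $|h|<|\lambda|$. The curve is planar, and the finitely many zeros cut it into arcs C of alternating turning direction. Arcs between consecutive zeros have length $b\in(0,2\pi)$, where $\cos(b/2)=-h/|\lambda|$. The other arcs have length at most $b$.*

**Proof.** By (2), $(y\wedge\mu)'=\lambda\wedge y$. Thus $\lambda\wedge y\wedge\mu$ is constant. Denote its norm by $c$.

Where $w>0$ the curve is smooth with curvature $1$. Write $N=y'$ and $N'=-y+M$, where $M\perp y,N$. Then (2) gives
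$$\lambda=(h-w)y-w'N-wM,\qquad c=w^2|M|.\tag{3}$$
Differentiating $w'=-\lambda\cdot N$ yields
$$w''=h-w+c^2/w^3.\tag{4}$$

If $c>0$, then $w$ never vanishes, $y$ stays in a fixed three-dimensional subspace, and $|\tau|=|M|=c/w^2$. Substitution into (4) gives (1) with $\zeta=2h/\sqrt c$.

If $c=0$, then $M=0$. Each component of $\{w>0\}$ is an arc C in a plane parallel to $\lambda$, and on it
$$w=h+|\lambda|\cos(s-s_*)\tag{5}$$
for some $s_*$. If $w$ has no zero, this is type (a).

At a zero we have $\lambda\cdot y=h$. Hence $|h|\le|\lambda|$, and $\lambda\neq0$ by nontriviality. If $|h|=|\lambda|$, then $y=\lambda/h$ at all zeros, and by (5) a component bounded by two zeros has length $2\pi$. This is type (b).

If $|h|<|\lambda|$, then the continuous function $\mu'$ equals $-\lambda+hy\ne0$ at each zero. The zeros are therefore isolated, and $N=\mu/w$ changes sign across them. So adjacent arcs are coplanar and turn oppositely. Their lengths follow from (5). ∎

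### 3.3 Reduction of the Number of Pieces

**Definition 6.** Two admissible curves are *equivalent* if they have the same length and the same initial and final states. A curve is *tight* if every curve equivalent to it is an extremal.

Excluding a curve by exhibiting an equivalent nonextremal one is an idea of [10]. For planar reachability sets, inequality (6) below is due to Patsko and Fedotov; see [11] and [12].

**Lemma 7.** *Let $x$ be a tight curve of length $L$ with a nontrivial multiplier. Then $x$ is equivalent to a curve $\hat x$ that is an H, a subsegment of CSC, or a planar subsegment of CCC. Moreover:*

- *if $w(L)>0$, then $\hat x=x$ near $L$;*
- *if $w(L)=0$, then $\hat x$ is a planar subsegment of CS or CC;*
- *$\hat x=x$ unless $x$ is of type (b) and contains a full circle.*

*In particular, $\hat x$ lies in an affine subspace of dimension at most three.*

**Proof.** Type (a) needs no change. In type (b), remove the full circles between the first and last zeros, and add the same number of turns to the initial arc. If that arc is absent, use any unit circle tangent to the initial state. The result is an equivalent subsegment of CSC. The final arc is unchanged, and it is absent when $w(L)=0$.

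In type (c), we claim that any three consecutive arcs, of lengths $a_1,b,a_2$, satisfy
$$a_1+a_2\le b.\tag{6}$$
Choose the heading angle $\theta$ so that along these arcs it rises from $b-a_1$ to $b$, falls to $0$, and rises to $a_2$. If (6) fails, choose $\theta_*\in(b-a_1,a_2)\subset(0,b)$. Let $s_1$ and $s_2$ be the times on the first and third arcs at which $\theta=\theta_*$. On $[s_1,s_2]$, replace $\theta(s)$ by $\theta(s_1+s_2-s)$. This preserves $\int y\,ds$, so the new curve is equivalent to $x$.

The new curve has four consecutive changes of turning direction, separated by the lengths $\theta_*$, $b$ and $b-\theta_*$. For any multiplier, $w$ vanishes at these changes, which excludes type (a). Type (b) is excluded by $0<\theta_*<2\pi$, and type (c) by $\theta_*\ne b$. This contradicts tightness and proves (6).

If $x$ had at least four arcs, or three arcs and $w(L)=0$, its third arc would have length $b$. This contradicts (6). ∎

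The following lemma adapts the elongation argument of [1].

**Lemma 8.** *Suppose that $x\in\Gamma$ is a planar subsegment of CS or CC on $[0,T]$, where $T\ge0$. Then some fundamental curve agrees with $x$ on $[0,T]$. It prolongs the last piece of $x|_{[0,T]}$ and then ends with a subsegment of H, CSC or CCC. For $T=0$, the prolonged piece is any unit circle tangent to $\chi_0$.*

**Proof.** Prolong the last piece up to time $\ell$, and let $(\bar x(t),\bar y(t))$ be the resulting states. Consider the times $t\in[T,\ell]$ at which this state can be joined to $\chi_f$ by an admissible curve of length $\ell-t$. They form a compact set containing $T$. Let $t^*$ be its maximum. If $t^*=\ell$, the prolonged curve is the required one.

Otherwise, take a joining curve at $t^*$ and reverse it. Let $\mathcal A$ be as in Lemma 4 for the initial state $(x_f,-y_f)$. The pairs $((\bar x(t),-\bar y(t)),\ell-t)$ with $t>t^*$ lie outside $\mathcal A$. By Lemma 4(iii), the reversed curve is tight. Replace it according to Lemma 7.

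The complete curve is now a subsegment of CS or CC followed by a subsegment of H, CSC or CCC. Each such word is a subsegment of a fundamental class. The first part is planar, the second has affine dimension at most three, and they share a tangent line. The affine dimension of the whole is thus at most four. ∎

### 3.4 Construction of the Envelope

**Theorem 9.** *For every $n\ge2$ and all $\chi_0,\chi_f,\ell$, the envelope $\mathcal B$ is exactly the union of the fundamental curves.*

**Proof.** Fundamental curves lie in $\mathcal B$ by definition. Conversely, let $p\in\mathcal B$. If $p$ is $x_0$ or $x_f$, apply Lemma 8 with $T=0$.

Otherwise, let $T$ be the earliest time at which any curve of $\Gamma$ visits $p$. By compactness it is attained by some $x\in\Gamma$, and $0<T<\ell$. Replace each half of $x$ that is not tight by an equivalent curve that is not an extremal. The new curve still belongs to $\Gamma$ and visits $p$ at time $T$. Apply Lemma 4(i) to it. By construction, a half with a nontrivial multiplier is tight.

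*Case 1: $\mu_1(T_1)=\mu_2(T_2)\ne0$.* Both halves are tight. Replace them according to Lemma 7, which changes nothing near the junction. There the halves have opposite tangents and, by (2), the same curvature vector $\mu/w$. They therefore have the same osculating circle.

If neither half is an H, their final arcs merge into one arc. The curve then consists of a subsegment of CS or CC, one C, and a subsegment of SC or CC. These are the first four classes. If at least one half is an H, we obtain the other five. The affine hulls of the halves have dimension at most three and share the osculating plane, so their span has dimension at most four.

*Case 2: $\mu_1(T_1)=\mu_2(T_2)=0$.* One half has a nontrivial multiplier. By Lemma 7 it can be replaced by a planar subsegment of CS or CC. Lemma 8, applied to the reversed problem if this is the second half, gives a fundamental curve through $p$. ∎

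Fundamental curves are piecewise smooth. Hence the envelope is the same whether the curvature is taken measurable, as here, or piecewise $C^1$, as in [1]. The theorem also reduces all higher dimensions to dimension four.

**Corollary 10.** *Let $n\ge4$, and choose coordinates with $x_0=0$ and $y_0,x_f,y_f\in\mathbb R^3\times\{0\}$. If $\mathcal B_4$ is the envelope of the same data in $\mathbb R^4$, then*
$$\mathcal B=\{(\xi,\eta)\in\mathbb R^3\times\mathbb R^{n-3}:(\xi,|\eta|)\in\mathcal B_4\}.$$

**Proof.** Orthogonal maps fixing $\mathbb R^3$ give the inclusion $\supset$. Conversely, a point $p=(\xi,\eta)\in\mathcal B$ lies on a curve of $\Gamma$ contained in a linear subspace $W$ with $\dim W\le4$. Fixing $y_0,x_f,y_f$ and sending $p$ to $(\xi,|\eta|)$ preserves all inner products of these vectors. This assignment extends to a linear isometry from $W$ into $\mathbb R^4$, which carries the curve to a feasible curve through $(\xi,|\eta|)$. ∎

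On short mesh intervals, the boundary needs fewer classes.

**Theorem 11.** *If $\ell\le\pi$, each boundary point of $\mathcal B$ lies on a curve of $\Gamma$ that is a subsegment of a fundamental class other than CSCCC and CCCSC. In the plane, CSCSC and CCCCC therefore suffice.*

**Proof.** For $x_0$ and $x_f$, Lemma 8 with $T=0$ gives a subsegment of CH, CCSC or CCCC, and these words are of the required form. For any other boundary point, take a curve of $\Gamma$ through it and repeat the proof of Theorem 9 using Lemma 4(ii). Now $h_1=h_2$.

In Case 1, we may assume that neither half is an H. The resulting word is a subsegment of CSCSC unless some half is of type (c) with three arcs. Then $b<\pi$, so $h_1=h_2<0$. The other half cannot be of type (b), since $h=-|\lambda|$ would give $w=h-\lambda\cdot y\le0$ everywhere. Thus no S occurs, and the word is a subsegment of CCCCC.

In Case 2, suppose first that both multipliers are nontrivial. Both halves then reduce to subsegments of CS or CC, and the whole curve to a subsegment of CSCSC or CCCCC.

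If one multiplier is trivial, then $h_1=h_2=0$. The other half is of type (c) with $b=\pi$. It ends at a zero of $w$ and is shorter than $\pi$, so it is a single arc. Lemma 8 again gives a subsegment of CH, CCSC or CCCC, up to reversal. ∎

## 4 Necessity of the Fundamental Classes

In this section, we construct three model halves. Joining them in the nine possible ways produces curves that are the only feasible curves through their junction points.

### 4.1 Three Model Curves

Fix $\beta\in(\pi/2,3\pi/4)$ and put $\rho=-1/\cos\beta>\sqrt2$. Let $\gamma$ be the planar curve that starts at $(0,0)$ with direction $(1,0)$, turns left for length $a$, and then turns right for length $2\beta$. It ends at
$$p_0=\big(2\sin a+\sin(2\beta-a),\ 1-2\cos a+\cos(2\beta-a)\big),$$
and $|p_0-(0,-1)|^2=1+4a\sin2\beta+O(a^2)$. Fix $a>0$ so small that:

- $a\le1/(16\rho)$ and $a+2\beta<3\pi/2$;
- $p_0$ has negative first coordinate and lies in the open unit disc $D$ centered at $(0,-1)$.

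Below, $\varepsilon>0$ is small, and implied constants depend only on $\beta$ and $a$. Each model is an extremal on an interval $[-T,0]$, positioned so that
$$h=1,\qquad x(0)=0,\qquad y(0)=e_1,\qquad\mu(0)=\varepsilon e_2 .$$

**Model CSC.** This planar curve consists of an arc of length $\sqrt\varepsilon$ turning either way, a segment of any length $d>0$, and an arc of length $\arccos(1-\varepsilon)$. Let $\lambda$ be the direction of the segment. Then $w=1-\lambda\cdot y$ equals $1-\cos t$ at arc length $t$ from the segment.

**Model CCC.** This planar curve consists of alternating arcs of lengths $a$, $2\beta$ and $r$. Let $\lambda$ have length $\rho$ and be opposite to the tangent at the midpoint of the middle arc. If $\sigma\in[-\beta,\beta]$ is arc length from that midpoint, then $w=1+\rho\cos\sigma$ on the middle arc. On the outer arcs, $w=1+\rho\cos(\beta-t)$ at arc length $t$ from the middle arc. Choose $r\sim\varepsilon/(\rho\sin\beta)$ so that $w=\varepsilon$ at the endpoint.

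In these two models, $\mu=wy'$ is continuous because $w$ vanishes at the switchings. It satisfies (2) because $\lambda=(1-w)y-w'N$ on each arc.

**Model H** ($n\ge3$). Let $\lambda=(1-\varepsilon)e_1-e_2-\varepsilon e_3$ and $T=\varepsilon/(4\rho)$. Starting from $s=0$, solve
$$y'=\mu/|\mu|,\qquad\mu'=-\lambda+(\lambda\cdot y-|\mu|)y.$$
These equations preserve $|y|=1$, $\mu\perp y$ and $h=1$. Here $c=\varepsilon^2$, so the curve is an H with $|\tau|=\varepsilon^2/w^2$.

Put $I=[-\varepsilon/(4\rho),\varepsilon/(4\rho)]$, and prolong the last piece of each model, with its multiplier, over $I$. In all three models, $|w'|\le|\lambda|\le\rho$. Uniformly on $I$, the derivative $w'$ is asymptotic to $\sqrt{2\varepsilon}$, $\rho\sin\beta$ and $1$, respectively. For Model H this follows from (3) and (4). Consequently, for small $\varepsilon$,
$$\varepsilon/2\le w\le2\varepsilon,\qquad\sqrt\varepsilon\le w'\le\rho,\qquad|N'|=O(1)\qquad\text{on }I.\tag{7}$$

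### 4.2 Comparison with Arbitrary Admissible Curves

Let $x$ be a model and let $\delta\in I$. Let $\tilde x$ be any admissible curve on $[-T,\delta]$ with the same initial state. Put $z=\tilde y-y$ and
$$Q(z)=\int_{-T}^{\delta}\big(w|z'|^2+(1-2w)|z|^2\big)\,ds.$$
Note that $z(-T)=0$ and $\int z=\tilde x(\delta)-x(\delta)$.

**Lemma 12.** *We have*
$$\lambda\cdot\big(x(\delta)-\tilde x(\delta)\big)-\mu(\delta)\cdot\tilde y(\delta)\ge\tfrac12Q(z).\tag{8}$$

**Proof.** Since $|y|=|\tilde y|=1$, we have $y\cdot z=-|z|^2/2$. Where $w>0$ we have $|y'|=1\ge|\tilde y'|$, and so $y'\cdot z'\le-|z'|^2/2$. By (2),
$$(\mu\cdot z)'\le-\lambda\cdot z-\tfrac12\big(w|z'|^2+(1-2w)|z|^2\big).$$
Integrate, and use $\mu\cdot z=\mu\cdot\tilde y$. ∎

**Lemma 13.** *For small $\varepsilon$, every model satisfies $Q(z)\ge-2\rho\,|\int z|^2$. If $\int z=0$ and $Q(z)=0$, then $z\equiv0$. Model H also satisfies $Q(z)\ge|z(\delta)|^2$.*

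**Proof.** In Models CSC and H we have $w\le2\varepsilon<1/2$ throughout, which gives the first two claims. In Model H we also have $T+\delta\le\varepsilon/2\le w$. The Cauchy–Schwarz inequality then gives
$$|z(\delta)|^2\le(T+\delta)\int|z'|^2\le Q(z).$$

In Model CCC, let $Q_m$ be the part of $Q$ over the middle arc. There $w'\cot\sigma=1-w$. For a Lipschitz function $\hat z$ vanishing at $\sigma=0$, this gives the classical Picone identity
$$w|\hat z'|^2+(1-2w)|\hat z|^2=w|\hat z'-\hat z\cot\sigma|^2+\big(w|\hat z|^2\cot\sigma\big)'.$$
The quantity $w|\hat z|^2\cot\sigma$ tends to zero at $0$ and at $\pm\beta$. Hence
$$Q_m(\hat z)=\int_{-\beta}^{\beta}w|\hat z'-\hat z\cot\sigma|^2\,d\sigma\ge0.\tag{9}$$

Let $z_0$ be the value of $z$ at $\sigma=0$, let $Z$ be the integral of $z$ over the middle arc, and take $\hat z=z-z_0\cos\sigma$. Direct calculation gives
$$-\big(w(\cos\sigma)'\big)'+(1-2w)\cos\sigma=-\rho.$$
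Integration by parts, with $w(\pm\beta)=0$, now yields
$$Q_m(z)=Q_m(\hat z)-2\rho\,z_0\cdot Z+2\rho\sin\beta\,|z_0|^2\ge-\rho|Z|^2,\tag{10}$$
where we used $\sin\beta>1/2$.

The union $J$ of the two outer arcs has length at most $2a$, and $w\le1/4$ on $J$. Its contribution to $Q$ is thus at least $\frac12\int_J|z|^2$. Moreover,
$$|Z|^2\le2\Big|\int z\Big|^2+4a\int_J|z|^2.$$
Since $4a\rho\le1/4$, we obtain
$$Q(z)\ge-2\rho\Big|\int z\Big|^2+\frac14\int_J|z|^2 .$$

If $\int z=0$ and $Q(z)=0$, it follows that $z=0$ on $J$, that $Z=0$, and that $Q_m(z)=0$. By (10) and (9), $z_0=0$ and $z/\sin\sigma$ is constant on each side of $\sigma=0$. Both constants vanish, since $z=0$ at $\sigma=\pm\beta$. ∎

The next lemma shows that no curve reaches the junction much earlier than the model does.

**Lemma 14.** *Let $T-\Delta$ be the least length of an admissible curve from the initial state of a model to the location $0$. Then $\Delta=o(\varepsilon)$.*

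**Proof.** In Model CSC, the distance between the endpoints is at least $\int\lambda\cdot y=T-O(\varepsilon^{3/2})$. In Model H it is at least $\int e_1\cdot y\ge\sin T=T-O(\varepsilon^3)$. This settles these two models.

For Model CCC, we first check that $\gamma$ is the unique shortest admissible curve in $\mathbb R^n$ from its initial state to $p_0$ (compare [5] for the plane). A shortest curve contains no full circle and is tight. By Lemmas 4(iv) and 7, it is a planar subsegment of CS or CC. Its plane contains the initial tangent line and $p_0$, so it is the plane of $\gamma$.

Such a curve cannot enter $D$ if it starts with a segment or a right turn, or if it is a single arc. It therefore starts with a left arc, of some length $\theta<3\pi/2$, followed by a second piece.

That piece is not a segment. Indeed, for $\theta\le\pi/2$ the segment stays in the upper half-plane. For $\pi/2\le\theta<3\pi/2$ its line has distance $1-2\cos\theta\ge1$ from the center of $D$.

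So the second piece is a right arc, with center $(0,1)+2(\sin\theta,-\cos\theta)$. By the choice of $a$, the vector $p_0-(0,1)$ has direction $(\sin\varphi,-\cos\varphi)$ with $-\pi/6<\varphi<0$. At most two of these circles contain $p_0$, and by symmetry they are given by $\theta=a$ and $\theta=2\pi+2\varphi-a$. The second value exceeds $3\pi/2$. Thus $\theta=a$, and the curve is $\gamma$.

After an isometry, Model CCC is $\gamma$ followed by an arc of length $r\to0$. By compactness and the uniqueness just proved, shortest curves to its endpoint converge to $\gamma$ together with their tangents. In the coordinates of the model, $\Delta\to0$ and the final direction $v$ of a shortest curve tends to $e_1$.

Append a segment of length $\Delta$ to this curve. Lemmas 12 and 13 with $\delta=0$ give
$$-\Delta\,\lambda\cdot v-\varepsilon\,e_2\cdot v\ge-\rho\Delta^2 .$$
Since $\lambda\cdot v\to1$ and $e_2\cdot v\to0$, we conclude that $\Delta=o(\varepsilon)$. ∎

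### 4.3 The Necessity Theorem

**Theorem 15.** *Let $n\ge2$, and choose any fundamental class in dimension $n$. There are data $\chi_0,\chi_f,\ell$ and a boundary point $p$ of $\mathcal B$ such that exactly one curve of $\Gamma$ passes through $p$. This curve belongs to the chosen class and is not a subsegment of any other fundamental class. For CSCCC and CCCSC, the length can be any prescribed number $\ell>\pi$.*

**Proof.** Take two models $x_1,x_2$ with the same $\varepsilon$. Reflect the second in the hyperplane $e_1^\perp$, so that $y_2(0)=-e_1$. Let $x_*$ traverse $x_1$ forward on $[-T_1,0]$ and then $x_2$ backward on $[-T_2,0]$. Let $\chi_0,\chi_f$ and $\ell=T_1+T_2$ be the data of $x_*$, and let $p=0$.

When neither model is H, the two final arcs merge. When both are H, the one-sided derivatives of $|\tau|$ at the junction are nonzero and have opposite signs, so $x_*$ is not a single H. The nine ordered pairs of models thus give the nine fundamental words, with no further merging of pieces. None of these words is a subsegment of another.

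*Step 1: an inequality near the junction.* Suppose a curve of $\Gamma$ visits $q$ at time $T_1+\delta$ with direction $v$, where $\delta\in I$. Put $\delta_1=\delta$ and $\delta_2=-\delta$. Parametrize its halves on $[-T_i,\delta_i]$. Their final directions are $v$ and $-v$.

Apply (8) to each half, multiply by $\omega_i=\varepsilon/w_i(\delta_i)\in[1/2,2]$, and add. With $\nu=\omega_1\lambda_1+\omega_2\lambda_2$, we obtain
$$\nu\cdot q+\frac12\sum_i\omega_iQ_i(z_i)\le\sum_i\omega_i\lambda_i\cdot x_i(\delta_i)-\varepsilon\big(N_1(\delta)-N_2(-\delta)\big)\cdot v.\tag{11}$$

By (2) and (7),
$$\lambda_i\cdot x_i(s)=\int_0^s(1-w_i)=(1-\varepsilon)s+O(s^2),$$
and
$$\delta(\omega_1-\omega_2)=-\frac{\varepsilon\,\delta\,\big(w_1(\delta)-w_2(-\delta)\big)}{w_1(\delta)\,w_2(-\delta)}\le-\frac{\delta^2}{2\sqrt\varepsilon}.$$
The sum on the right of (11) is therefore at most $-\delta^2/(4\sqrt\varepsilon)+O(\delta^2)$.

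The last term of (11) vanishes if neither model is H, because $x_1(s)=x_2(-s)$ on $I$. Suppose instead that model $j$ is H. By (7),
$$N_1(\delta)-N_2(-\delta)=O(|\delta|),\qquad y_1(\delta)+y_2(-\delta)=O(\delta^2).$$
We also have $N_i\perp y_i$ and $v=\pm\big(y_j(\delta_j)+z_j(\delta_j)\big)$. The absolute value of the last term is thus
$$O\big(|\delta|\,|z_j(\delta_j)|+\delta^2\big)\le\tfrac14|z_j(\delta_j)|^2+O(\delta^2)\le\tfrac12\omega_jQ_j(z_j)+O(\delta^2),$$
by Lemma 13. The term containing $Q_j$ cancels against the left side of (11).

Each remaining $Q_i$ is at least $-2\rho|q-x_i(\delta_i)|^2\ge-4\rho(|q|^2+\delta^2)$. In all cases, therefore,
$$\nu\cdot q+\frac{\delta^2}{4\sqrt\varepsilon}\le K(\delta^2+|q|^2),$$
with $K$ independent of $\varepsilon$. Now fix $\varepsilon$ so small that this implies
$$\nu\cdot q+\delta^2\le K|q|^2,\tag{12}$$
and that $\Delta<\varepsilon/(4\rho)$ in Lemma 14 for both models.

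*Step 2: uniqueness.* Suppose a curve of $\Gamma$ visits $0$ at an arbitrary time $T_1+\delta$. Lemma 14, applied to both halves, shows that $\delta\in I$. Then (12) gives $\delta=0$, and (11) becomes $Q_1(z_1)+Q_2(z_2)\le0$. Since $\int z_i=0$, Lemma 13 gives $z_1\equiv0$ and $z_2\equiv0$. The curve is therefore $x_*$.

*Step 3: the point is on the boundary.* Suppose that $q_m=-e_2/m$ belongs to $\mathcal B$ for infinitely many positive integers $m$, and is visited at time $T_1+\delta_m$. By compactness and Step 2, $\delta_m\to0$. So (12) applies for large $m$. By (3) and (7),
$$\lambda_i\cdot e_2=-w_i'(0)\le-\sqrt\varepsilon.$$
Then (12) gives $\sqrt\varepsilon/m\le K/m^2$, which is false for large $m$. Hence $0$ is a boundary point of $\mathcal B$.

*Step 4: prescribed length.* Given $\ell>\pi$, choose $\beta$ and then $a$ so that $a+2\beta<\ell$. Join a Model CCC and a Model CSC, in either order. The total length is $a+2\beta+d+o(1)$, and none of the estimates depends on $d$. For small $\varepsilon$ we can therefore choose $d>0$ so that the total length is $\ell$. ∎

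In the plane, the first arc of Model CSC may turn either way, and the whole configuration may be reflected. Thus all $3\cdot3\cdot2=18$ oriented types occur in Theorem 15.

## 5 Application to Mesh Refinement

Let $g\ge0$ be a path constraint, with $g:\mathbb R^n\to\mathbb R$ continuous. A mesh interval is safe, given its node data, precisely when $g\ge0$ on $\mathcal B$. Boundary points alone do not decide this, because a forbidden region may lie entirely inside $\mathcal B$. Theorem 9 removes this difficulty.

**Corollary 16.** *If $\Gamma\neq\emptyset$, then*
$$\min_{x\in\Gamma}\ \min_{0\le s\le\ell}g(x(s))=\min_{x\text{ fundamental}}\ \min_{0\le s\le\ell}g(x(s)),$$
*and both minima are attained.*

**Proof.** The function $g$ attains its minimum on the compact set $\mathcal B$. By Theorem 9, a minimizer lies on a fundamental curve. ∎

The worst possible violation is thus the value of a finite family of finite-dimensional problems, with no convexity assumption on $g$. If these are solved globally, the resulting test flags an interval if and only if some curve consistent with its data violates the constraint.

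## 6 Conclusion

The envelope of curvature bounded paths with prescribed length and end conditions is exactly the union of the feasible curves of four classes in the plane, and of nine classes in every higher dimension, together with their subsegments. This extends the theorem of [1] from boundary points to all points and from the plane to $\mathbb R^n$. No class can be removed from either list. For boundary points, the classes CSCCC and CCCSC are needed for some end conditions exactly when the length exceeds $\pi$ turning radii. The efficient numerical solution of the problems in Corollary 16, especially for the classes containing H, is not addressed here.
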